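# The Exact Asymptotic Strength of Quadratically Constrained Convex Reformulations on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit of the best quadratically constrained convex reformulation (QCCR) bound for semi-continuous quadratic programs whose data are polynomials in a large Gaussian matrix. The variables have finitely many types, and there is a fixed number of linear side constraints satisfying a constraint qualification. For Gaussian sample covariance and least-squares problems with \(m\) observations, \(n\) variables and \(m/n\to\delta\), the limit is a matrix version of Gordon's formula. We deduce a threshold \(\delta^*\in(0.46,1/2)\) for a minimum-variance problem with buy-in thresholds. For \(\delta^*<\delta<1\) and a small budget per asset, QCCR exceeds every perspective bound by order \(n\). In the binary case, \(\delta^*\) is the sharp threshold for exact recovery from Gaussian equations by semidefinite programming. The threshold of the box relaxation is \(1/2\).

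## 1. Introduction

A variable is semi-continuous when it must either vanish or lie in a prescribed interval \([\alpha,\beta]\). Buy-in thresholds in portfolio selection produce such variables, and binary variables are the case \(\alpha=\beta=1\). We study the problem

\[
\text{(P)}\quad \min\{x^TQx+c^Tx \mid \alpha_iy_i\le x_i\le\beta_iy_i,\ y_i\in\{0,1\},\ \text{linear side constraints}\}.
\]

The perspective reformulation [12] strengthens the continuous relaxation of (P) by extracting a nonnegative diagonal matrix from \(Q\). The best diagonal is found by semidefinite programming (SDP) [29]; see also [8, 26]. Zheng and Jiang [28] introduced the quadratically constrained convex reformulation (QCCR), which also uses the secant inequality of each interval. They proved that its best bound is never weaker than the perspective bound, gave a three-variable example where it is stronger, and compared the two on random instances. This leaves open how strong the bound is on large instances, and whether its advantage survives there.

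For convex relaxations in the original variables, such questions are answered by Gordon's inequality [13, 24, 25]. For instance, the box relaxation recovers a binary vector from \(m\) Gaussian equations at the threshold \(m/n=1/2\) [9, 18]. The long-only minimum sample variance becomes positive at the same ratio [16]. Message passing handles problems that are convex in a matrix variable with a fixed number of columns [17]. The factor of an SDP variable, however, has an unbounded number of columns and satisfies nonconvex constraints.

Less is known about SDP bounds. Burer and Ye [4] proved exactness for random problems with few constraints. For orthogonally invariant costs without a linear term, the max-cut SDP agrees to first order with the eigenvalue bound [19, 21]. Javanmard, Montanari and Ricci-Tersenghi [14] predicted the limit for spiked Wigner matrices by the cavity method, and Fan and Montanari [10] compared SDPs with local algorithms on sparse graphs. To our knowledge, no exact limit has been published for the SDP bound of a Gaussian least-squares problem, even with binary variables.

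In this paper we prove the following results, under the assumptions stated in Section 2.

- The normalized QCCR bound converges whenever the data are fixed polynomials in a Gaussian matrix, and the limit is the value of an explicit limit problem (Theorem 1).
- For Gaussian sample covariance and least-squares problems, this value is given by a matrix version of Gordon's formula, for every aspect ratio and noise level (Theorem 2).
- For the minimum-variance problem with a small budget per asset, the bound has a phase transition strictly below \(m/n=1/2\) (Theorem 3). Between this transition and \(m/n=1\), QCCR gains order \(n\) over the perspective reformulation (Theorem 4).
- For binary variables, the same transition is the sharp threshold for exact recovery by the SDP (Theorem 5).

The proof splits the space into the vectors that can be computed by boundedly many matrix–vector products and their orthogonal complement. The first part is described by the conditioning technique of [1, 3]. The resulting operator is a form of state evolution, and versions of it appear in [5, 15, 27]. The second part is controlled by strong asymptotic freeness [7, 11]. The closest precedent is Celentano's analysis of a Hessian after message passing [5]. The new step is to transfer every convexifying diagonal of the limit problem to the finite problem, without having to identify the best one.

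**1.1. Structure of the paper.** Section 2 defines the model and states the limit theorem, which is proved in Section 3. Section 4 derives the formula for least squares. Section 5 treats the thresholds and the comparison with the perspective reformulation. Section 6 contains concluding remarks.

*Notations:* We write \(e\) for the all-one vector, \(e_1\) for the first unit vector, \(|\cdot|\) for the Euclidean or Frobenius norm, and \(Q\bullet X=\operatorname{tr}(QX)\). For random variables, \(\langle\cdot,\cdot\rangle\) and \(\|\cdot\|\) refer to \(L^2\), and \(\|\cdot\|_p\) to \(L^p\). The same symbols are used on \(\mathbb R^N\) with the uniform measure on coordinates, so \(\langle u,v\rangle=u^Tv/N\). Vectors and random variables also act as multiplication operators. A *Gaussian space* is a closed linear space of centered jointly Gaussian variables. "W.h.p." means with probability tending to one.

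## 2. The QCCR bound and its limit problem

QCCR aggregates the valid relations

\[
y_i^2=y_i,\qquad x_iy_i=x_i,\qquad (x_i-\alpha_iy_i)(x_i-\beta_iy_i)\le0 .
\]

Theorem 2 of [28] expresses the best bound as an SDP in the multipliers. We denote the value of that SDP by \(v_{\rm QC}\). It is strictly feasible, and its conic dual is the Shor relaxation of (P) with these relations.

In the Gram form of the relaxation, the vector representing \(y_i\) interacts only with those representing \(1\) and \(x_i\). It exists exactly when their \(3\times3\) Gram matrix is positive semidefinite, which amounts to \(0\le y_i\le1\) and \(x_i^2\le y_iX_{ii}\). Hence

\[
v_{\rm QC}=\min\{Q\bullet X+c^Tx\mid X\succeq xx^T,\ (x_i,y_i,X_{ii})\in K_i,\ \text{side constraints}\},\tag{1}
\]

where \(K_i\) is the convex hull of the origin and \(\{(x,1,x^2)\mid\alpha_i\le x\le\beta_i\}\).

**2.1. The random model.** Each index \(i=1,\dots,N\) has a deterministic type \(\theta_i\) in a finite set. The proportion of type \(\vartheta\) tends to \(\pi_\vartheta>0\). The bounds \(0\le\alpha_\vartheta\le\beta_\vartheta\), and thus the sets \(K_\vartheta\), depend only on the type.

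Let \(P_\vartheta\) be the coordinate projection onto type \(\vartheta\), and let \(J_N=ee^T/N\). Let \(W_N\) be a GOE matrix, that is, a symmetric matrix with independent centered Gaussian entries of variance \(1/N\) above the diagonal and \(2/N\) on it. The data are

\[
Q_N=\mathsf Q(W_N,(P_\vartheta),J_N),\qquad c_N=\mathsf c(W_N,(P_\vartheta),J_N)\,e,
\]

for fixed real noncommutative polynomials \(\mathsf Q\) and \(\mathsf c\), with \(\mathsf Q\) symmetric. Rectangular Gaussian matrices arise as off-diagonal blocks of \(W_N\), whose rows are given a type with \(\beta_\vartheta=0\).

The side constraints are

\[
\frac1N\sum_iL_{\theta_i}(x_i,y_i)\in\mathcal D,
\]

where \(\mathcal D\subset\mathbb R^p\) is a fixed polyhedron and the maps \(L_\vartheta:\mathbb R^2\to\mathbb R^p\) are linear. This covers budget, return and cardinality constraints proportional to \(N\). The coefficients of \(\mathsf Q,\mathsf c,L_\vartheta\) may be replaced by convergent sequences without affecting the proofs.

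**Assumption 1.** \(\mathcal D\) meets the interior of \(\sum_\vartheta\pi_\vartheta\{L_\vartheta(x,y)\mid(x,y,z)\in K_\vartheta\}\).

**2.2. The limit problem.** A *Gaussian system* is a probability space with separable \(L^2\) that carries:

- a type \(\theta\) with law \(\pi\);
- independent standard Gaussians \(\xi_1,\xi_2,\dots\), independent of \(\theta\);
- a linear isometry \(T:L^2\to L^2\) whose range is a Gaussian space independent of \((\theta,\xi)\).

Substitute \(\mathbf W=T+T^*\) for \(W_N\), the indicator of \(\{\theta=\vartheta\}\) for \(P_\vartheta\), the expectation for \(J_N\), and \(1\) for \(e\). This defines a bounded operator \(\mathbf Q\) and a random variable \(\mathbf c\). Consider

\[
\begin{aligned}
(\mathrm P_\infty)\quad\inf\ &\sum_{j=1}^k\langle\sigma_j,\mathbf Q\sigma_j\rangle+\langle\mathbf c,\sigma_1\rangle\\
\text{s.t. }&(\sigma_1,y,|\sigma|^2)\in K_\theta\ \text{a.s.},\qquad \mathbb EL_\theta(\sigma_1,y)\in\mathcal D,
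\end{aligned}\tag{2}
\]

where the infimum is over \(k\ge1\) and random variables \(\sigma\in\mathbb R^k\), \(y\in\mathbb R\) on the system.

**Theorem 1.** *Under Assumption 1, problem \((\mathrm P_\infty)\) has the same value \(V\) on every Gaussian system, and \(v_{\rm QC}/N\to V\) in probability.*

The freedom to choose the system is what will make the limit explicit.

## 3. The limit of the "best" reformulation

We first construct one Gaussian system and realize it inside the finite problem. We then control its orthogonal complement and transfer the diagonal multipliers.

**3.1. The causal system.** Let \(g_1,g_2,\dots\) be independent standard Gaussians, independent of \((\theta,\xi)\), and let \(H_0=L^2(\theta,\xi,g)\). The normalized products of a type indicator with Hermite polynomials form an orthonormal basis. List this basis arbitrarily. Let \(f_j\) be the first unused element that depends only on \(\theta,\xi_1,\dots,\xi_j,g_1,\dots,g_{j-1}\). Every element is eventually used. Setting \(Tf_j=g_j\) defines a Gaussian system, which we call *causal*.

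A *step function* depends on \(\theta\) and finitely many of the Gaussians, and is constant on the cells of a finite rational grid. Let \(\mathcal C\) be the algebra generated by step functions and polynomials.

**Lemma 1.** *On an enlarged probability space there are independent standard Gaussian vectors \(\xi_j^N,g_j^N\in\mathbb R^N\), \(j\le N\), with the following properties. Here \(f^N\) denotes \(f\in\mathcal C\) evaluated coordinatewise, and limits are in probability.*

1. *For all \(f\in\mathcal C\) and all \(j\), we have \(\langle e,f^N\rangle\to\mathbb Ef\) and \(\|W_Nf_j^N-(\mathbf Wf_j)^N\|\to0\).*
2. *For each \(d\) there is a GOE matrix \(\widetilde W_N\), independent of \((\xi_j^N,g_j^N)_{j\le d}\), such that in operator norm*

\[
W_N-\widetilde W_N=\frac1N\sum_{j\le d}\Big[(g_j^N-\xi_{d+j}^N)(f_j^N)^T+f_j^N(g_j^N-\xi_{d+j}^N)^T\Big]+o(1).
\]

**Proof.** Take independent standard Gaussian vectors \(\xi_j^N,\gamma_j\), independent of \(W_N\). Suppose that \(g_1^N,\dots,g_{j-1}^N\) are defined. Orthonormalize \(f_1^N,\dots,f_j^N\) to get \(\hat f_1,\dots,\hat f_j\), completing by a fixed rule in case of dependence. Let \(\Lambda_j\) be the projection onto their span, and put

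\[
g_j^N=\Lambda_j^\perp W_N\hat f_j+\Lambda_j\gamma_j .
\]

The GOE is orthogonally invariant and has independent blocks. By induction, conditionally on all the \(\xi_l^N\) and on \(g_1^N,\dots,g_{j-1}^N\), the vector \(g_j^N\) is standard Gaussian and \(\Lambda_j^\perp W_N\Lambda_j^\perp\) is an independent compressed GOE matrix.

The law of large numbers gives the first limit, and hence \(\|\hat f_j-f_j^N\|\to0\). For \(l<j\) we have \(\langle W_N\hat f_j,\hat f_l\rangle=\langle\hat f_j,g_l^N\rangle\). Also \(\langle\hat f_j,W_N\hat f_j\rangle\to0\) and \(\|\Lambda_j\gamma_j\|\to0\). Thus

\[
W_Nf_j^N=g_j^N+\sum_{l<j}\mathbb E[f_jg_l]\,f_l^N+o(1)=(Tf_j+T^*f_j)^N+o(1).
\]

For part 2, keep the block \(\Lambda_d^\perp W_N\Lambda_d^\perp\), set \(\Lambda_d^\perp\widetilde W_N\hat f_j=\Lambda_d^\perp\xi_{d+j}^N\) for \(j\le d\), and resample the remaining \(d\times d\) block. The result is conditionally a GOE matrix. The resampled block and the vectors \(\Lambda_d\xi^N_{d+j}\) are \(o(1)\), so the formula follows from part 1. □

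**3.2. The orthogonal complement.** Let \(\kappa=(\kappa_a)\) be a finite probability vector with positive entries. A *\(\kappa\)-family* consists of an operator \(S\) and orthogonal projections \(q_a\) on a Hilbert space such that

\[
\sum_aq_a=I,\qquad S^*q_aS=\kappa_aI .
\]

It is *full* if for each \(a\) there is a nonzero \(w_a=q_aw_a\) with \(S^*w_a=0\).

The model example is the *Fock family*. Its space has an orthonormal basis indexed by the nonempty words in the letters \(a\). The projection \(q_a\) selects the words beginning with \(a\), and \(S=\sum_a\sqrt{\kappa_a}S_a\), where \(S_a\) prepends \(a\). For a symmetric polynomial \(M\), let \(\lambda_M(\kappa)\) be the bottom of the spectrum of \(M(S+S^*,q)\) in this family. It is continuous in \(\kappa\).

**Lemma 2.**

1. *In every \(\kappa\)-family, \(M(S+S^*,q)\succeq\lambda_M(\kappa)I\). In a full family this bound is sharp.*
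2. *Let \(q_a^N\) be coordinate projections summing to \(I\), with \(\operatorname{tr}q_a^N/N\to\kappa_a\), and let \(\widetilde W_N\) be an independent GOE matrix. Then \(\lambda_{\min}(M(\widetilde W_N,q^N))\ge\lambda_M(\kappa)-o(1)\) in probability.*

**Proof.** Part 1 is a known property of Toeplitz algebras [22], and we include the short argument. The operators \(S_a=\kappa_a^{-1/2}q_aS\) are isometries with orthogonal ranges. Let \(w=q_aw\) be a unit vector with \(S^*w=0\). The vectors \(S_{a_1}\cdots S_{a_l}w\), \(l\ge0\), are orthonormal and span a reducing subspace. This subspace is a copy of the Fock block formed by the words ending in \(a\). A full family therefore contains every Fock block.

Given any family, replace \(S\) by \(S\otimes R\) and \(q_a\) by \(q_a\otimes I\), where \(R\) is the unilateral shift on \(\ell^2(\mathbb N)\). The orthogonal complement of the ranges of the new isometries is spanned by vectors \(w\) as above. Products of \(l\) new isometries have ranges in the coordinates \(\ge l\). Hence the new family is a direct sum of Fock blocks and satisfies the bound. Test the bound on \(v\otimes l^{-1/2}1_{[l,2l)}\) and let \(l\to\infty\). This proves it for the original family.

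For part 2, give the Fock family the state of the vector with coefficient \(\sqrt{\kappa_a}\) at each one-letter word \(a\). Then \(S+S^*\) is a standard semicircular element free from the \(q_a\) [23]. Strong asymptotic freeness ([7], [11, Section 4.2]) says that w.h.p. all eigenvalues of \(M(\widetilde W_N,q^N)\) lie within any fixed distance of the support of the corresponding free distribution. This support lies in \([\lambda_M(\kappa),\infty)\). □

**3.3. Diagonal multipliers.** Work in the causal system. For \(s\in L^1\), let

\[
F(s)=\inf\Big\{\sum_{j\le k}\langle\sigma_j,\mathbf Q\sigma_j\rangle\ \Big|\ k\ge1,\ |\sigma|^2=s\Big\},
\]

which is \(+\infty\) unless \(s\ge0\). Call \(\rho\in H_0\) *admissible* if it takes finitely many rational values and \(\mathbf Q-\rho\succeq0\).

For admissible \(\rho\), let \(E_a\) be the non-null level sets of \((\theta,\rho)\). Put \(\kappa_a=\mathbb P(E_a)\), and let \(\rho_a\) be the value of \(\rho\) on \(E_a\). Define

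\[
M(w,q)=\mathsf Q\Big(w,\Big(\sum_{E_a\subset\{\theta=\vartheta\}}q_a\Big)_\vartheta,0\Big)-\sum_a\rho_aq_a.\tag{3}
\]

**Lemma 3.** *We have \(F(s)=\sup\{\mathbb E[\rho s]\mid\rho\text{ admissible}\}\). Moreover, \(\lambda_M(\kappa)\ge0\) for every admissible \(\rho\).*

**Proof.** Concatenating vectors shows that \(F\) is sublinear. If \(|\sigma|^2=s\) and \(s'\ge0\), there is a \(\sigma'\) with \(|\sigma'|^2=s'\) and \(|\sigma-\sigma'|^2\le|s-s'|\). So \(F\) is continuous on the closed cone \(L^1_+\). It is therefore the supremum of its continuous linear minorants. These are the \(\rho\in L^\infty\) with \(\mathbf Q-\rho\succeq0\), and each is a uniform limit from below of admissible functions.

For the second claim, form the Hilbert space of weakly null sequences in \(H_0\), with inner products taken as limits along a free ultrafilter. Bounded operators act termwise, and compact operators act as zero. In particular, the expectation acts as zero.

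Put \(q_a=1_{E_a}\). In the basis \((f_j)\), the operator \(T^*q_aT-\kappa_aI\) has entries \(\mathbb E[q_a(g_ig_j-1_{i=j})]\). These are square-summable by Bessel's inequality, so the operator is compact. Thus \((T,q)\) induces a \(\kappa\)-family, in which \(M\succeq0\) because \(\mathbf Q-\rho\succeq0\).

Bessel's inequality also shows that the sequence \((q_a\xi_l)_l\) is weakly null, and that

\[
\|q_a\xi_l\|^2\to\kappa_a,\qquad \|T^*q_a\xi_l\|^2=\sum_j\big(\mathbb E[q_a\xi_lg_j]\big)^2\to0 .
\]

So the family is full, and Lemma 2 applies. □

We now fix the randomness. We need only countably many limits in probability:

- those of Lemma 1, for a countable spanning set of \(\mathcal C\);
- the bound \(2+o(1)\) on the norms of the GOE matrices;
- Lemma 2(2), for partitions into step sets and polynomials of the form (3).

By a diagonal argument, there are events \(\mathcal E_N\) with \(\mathbb P(\mathcal E_N)\to1\) such that all these limits hold along every sequence of outcomes \(\omega_N\in\mathcal E_N\). Fix such a sequence and a free ultrafilter, and write \(\lim\) for the limit along it.

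Let \(\mathbb H\) be the Hilbert space of sequences \(v_N\in\mathbb R^N\) with bounded norms, modulo null sequences, with inner product \(\lim\langle u_N,v_N\rangle\). By Lemma 1, the map \(f\mapsto(f^N)\) embeds \(H_0\) isometrically in \(\mathbb H\). On \(H_0\), the operators \((W_N)\), \((J_N)\) and multiplication by step functions act as their counterparts in the causal system. They are symmetric, so they also preserve \(H_0^\perp\).

Write \(\bar v\) for the projection of \((v_N)\) onto \(H_0\). Testing against step functions shows that \(\|\bar v\|_4\le\lim\|v_N\|_4\). It also shows that coordinatewise linear inequalities depending only on the type pass to the projections.

**Proposition 1.** *If \(X_N\succeq x_Nx_N^T\) and the diagonals \(z_N\) of \(X_N\) have bounded norms, then*

\[
\lim\frac1NQ_N\bullet X_N\ \ge\ \langle\bar x,\mathbf Q\bar x\rangle+F(\bar z-\bar x^2).
\]

**Proof.** Fix an admissible \(\rho\) and \(\eta>0\). Approximate the partition \((E_a)\), within each type, by step sets \(E'_a\) with probabilities \(\kappa'_a>0\). Put \(\rho'=\sum_a\rho_a1_{E'_a}\). By Lemma 3 and continuity, we can arrange that

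\[
\|\rho-\rho'\|\le\eta,\qquad\lambda_M(\kappa')\ge-\eta .
\]

Apply Lemma 1(2) with \(d\) large enough to determine the sets \(E'_a\). On \(H_0^\perp\) we have \((W_N)=(\widetilde W_N)\) and \((J_N)=0\). So the operator \(B_N=Q_N-(\rho')^N\) acts as \(\mathbf Q-\rho'\) on \(H_0\), and is bounded below by \(-\eta\) on \(H_0^\perp\) by Lemma 2(2). For sequences bounded in \(\|\cdot\|_4\), this gives

\[
\lim\langle v_N,B_Nv_N\rangle\ge\langle\bar v,(\mathbf Q-\rho)\bar v\rangle-2\eta\lim\|v_N\|_4^2.\tag{4}
\]

Apply (4) to minimizers over \(\{\|v\|_4\le1\}\). For all \(N\) in a set of the ultrafilter, we obtain \(\langle v,B_Nv\rangle\ge-3\eta\|v\|_4^2\) for every \(v\). Average this over a centered Gaussian \(v\) with covariance \(\Sigma_N=X_N-x_Nx_N^T\). The result is

\[
\frac1NB_N\bullet\Sigma_N\ge-3\sqrt3\,\eta\|z_N\|.
\]

Now write

\[
\frac1NQ_N\bullet X_N=\langle x_N,B_Nx_N\rangle+\frac1NB_N\bullet\Sigma_N+\langle(\rho')^N,z_N\rangle .
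\]

Since \(\|x_N\|_4^2\le\|z_N\|\), inequality (4) applies to the first term. Letting \(\eta\to0\) gives the lower bound \(\langle\bar x,\mathbf Q\bar x\rangle+\mathbb E[\rho(\bar z-\bar x^2)]\). Take the supremum over \(\rho\) and use Lemma 3. □

**3.4. Proof of Theorem 1.** Let \(V\) be the value of \((\mathrm P_\infty)\) on the causal system.

*Upper bound.* Take a feasible \((\sigma,y)\). Approximate it in \(L^2\) by step functions that satisfy the pointwise constraint in (2), and evaluate them coordinatewise. Put \(x_N=\sigma_1^N\) and \(X_N=\sum_j\sigma_j^N(\sigma_j^N)^T\). By Lemma 1, the normalized objective is eventually as close as we wish to that of \((\sigma,y)\), and the side constraints are violated by an arbitrarily small amount \(\eta\).

Any points \((x_i,y_i,z_i)\in K_{\theta_i}\) extend to a matrix \(X=xx^T+\operatorname{diag}(z-x^2)\succeq xx^T\). By Assumption 1, the side-constraint vectors of such points fill a fixed ball around a point of \(\mathcal D\) for large \(N\). A convex combination with one of them, with weight \(O(\eta)\), restores feasibility at normalized cost \(O(\eta)\). Thus \(\lim v_{\rm QC}/N\le V\).

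*Lower bound.* Take optimal solutions of (1). Their projections satisfy \((\bar x,\bar y,\bar z)\in K_\theta\) and the side constraint in (2). By Proposition 1,

\[
\lim v_{\rm QC}/N\ge\langle\bar x,\mathbf Q\bar x\rangle+F(\bar z-\bar x^2)+\langle\mathbf c,\bar x\rangle\ge V .
\]

The outcomes and the ultrafilter were arbitrary, so \(v_{\rm QC}/N\to V\) in probability.

*Other systems.* In any Gaussian system, define recursively \(g_j=Tf_j(\theta,\xi,g_1,\dots,g_{j-1})\). By induction the \(f_j\) are orthonormal and the \(g_j\) are independent standard Gaussians, independent of \((\theta,\xi)\). The system thus contains a copy \(H_0\) of the causal one.

If \(v,v'\perp H_0\), then \((Tv,Tv')\) is independent of \((\theta,\xi,g)\). Hence \(H_0\) reduces \(T\), and the value on the larger system is at most \(V\). The same independence gives \(\langle Tv,1_{E_a}Tv'\rangle=\kappa_a\langle v,v'\rangle\). So \(H_0^\perp\) carries a \(\kappa\)-family, and Lemmas 2 and 3 show that \(\mathbf Q-\rho\succeq0\) there for every admissible \(\rho\).

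Let \((\sigma,y)\) be feasible, and let \((\bar x,\bar y,\bar z)\) be the conditional expectation of \((\sigma_1,y,|\sigma|^2)\) given \((\theta,\xi,g)\). It lies in \(K_\theta\) and satisfies the side constraint, and

\[
\sum_j\langle\sigma_j,\mathbf Q\sigma_j\rangle\ge\langle\bar x,(\mathbf Q-\rho)\bar x\rangle+\mathbb E[\rho\bar z].
\]

Since \(\mathbf c\in H_0\), taking the supremum over \(\rho\) shows that the objective is at least \(V\). □

## 4. Sample covariance and least-squares problems

From now on, \(A\in\mathbb R^{m\times n}\) has independent \(N(0,1/n)\) entries and \(m/n\to\delta\in(0,\infty)\). The \(n\) variables have types, bounds and side constraints as in Section 2.1, with \(n\) in place of \(N\). Consider the objective

\[
|A(x-x^0)-w|^2+\sum_i(d_{\theta_i}x_i^2+c_{\theta_i}x_i).\tag{5}
\]

Here \(x_i^0=x^0_{\theta_i}\) depends only on the type, and \(w\) is independent of \(A\) with \(|w|^2/m\to\nu^2\). The case \(x^0=0\), \(w=0\) covers portfolio selection with a Gaussian sample covariance matrix.

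**Theorem 2.** *Under Assumption 1, the QCCR bound for (5) satisfies*

\[
\frac{v_{\rm QC}}n\ \longrightarrow\ \inf\Big\{\big|(\delta C)^{1/2}-\mathbb E[UG^T]\big|^2+\mathbb E\big[d_\theta|\sigma|^2+c_\theta\sigma_1\big]\Big\}\tag{6}
\]

*in probability, where*

\[
U=\sigma-x^0_\theta e_1,\qquad C=\mathbb E[UU^T]+\nu^2e_1e_1^T .
\]

*The infimum is over \(k\ge1\) and all joint laws of \((\theta,\sigma,y,G)\) such that \(\theta\) has the limiting type distribution, \(G\sim N(0,I_k)\) is independent of \(\theta\), and the constraints in (2) hold.*

For \(k=1\), the first term is \(\big(\sqrt{\delta(\mathbb EU^2+\nu^2)}-\mathbb E[UG]\big)^2\). This is the expression in Gordon's formula.

**Proof.** After rotating the rows, we may assume that \(w=(\nu+o(1))e\). Put \(N=m+n\), and give the row indices a new type \(0\) with \(\beta_0=0\). Let \(\chi_0,\chi_1\) be the indicators of \(\{\theta=0\}\) and \(\{\theta\ne0\}\). Their probabilities are \(p_0=\delta/(1+\delta)\) and \(p_1=1/(1+\delta)\). Write \(\mathbb E_0,\mathbb E_1\) for the corresponding conditional expectations, so that the expectation in (6) is \(\mathbb E_1\).

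The limit of \(A\) is \(\mathbf A=p_1^{-1/2}\chi_0\mathbf W\chi_1\). Extend \(U\) by zero to type \(0\). In Theorem 1, renormalized by \(n\), the least-squares term becomes

\[
\Delta=\delta\,\mathbb E_0|Z-\nu e_1+Y|^2,\qquad Z=p_1^{-1/2}TU,\quad Y=p_1^{-1/2}T^*U .
\]

The vector \(Z\) is centered Gaussian, independent of \(\theta\), with covariance \(\mathbb E_1[UU^T]\). Thus \(\chi_0(Z-\nu e_1)=C^{1/2}h\) for some \(h\) supported on type \(0\) with \(\mathbb E_0[hh^T]=I_k\).

Put \(G=-p_0^{-1/2}Th\). It is standard Gaussian and independent of \(\theta\). By adjointness, \(\sqrt\delta\,\mathbb E_0[Yh^T]=-\mathbb E_1[UG^T]\). Bessel's inequality gives

\[
\Delta\ge\big|(\delta C)^{1/2}-\mathbb E_1[UG^T]\big|^2,\tag{7}
\]

with equality if the components of \(\chi_0Y\) lie in the span of the \(h_j\). So the limit is at least (6).

Conversely, take a joint law as in the theorem. Add the type \(0\), keeping \(G\) independent of \(\theta\). Adjoin, independently of these variables and of each other, a vector \(Z\sim N(0,\mathbb E_1[UU^T])\) and standard Gaussians \(\xi_j,\gamma_j\). Choose \(h\) as above, and define

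\[
TU=p_1^{1/2}Z,\qquad Th=-p_0^{1/2}G .
\]

Map an orthonormal basis of the orthogonal complement of the \(U_j\) and \(h_j\) to the \(\gamma_j\). This defines a Gaussian system. Since \(U\) is independent of \((Z,\gamma)\), the components of \(T^*U\) lie in the span of the \(h_j\). So (7) is an equality. By Theorem 1 this system computes the limit, which is therefore at most (6). □

## 5. Tightness of QCCR

Fix \(r\ge1\) and \(0<t<r\). Consider the minimum-variance problem

\[
\text{(MV)}\quad\min\{x^TA^TAx\mid e^Tx=tn,\ x_i\in\{0\}\cup[1,r]\}.
\]

Eliminating \(y\) from (1) shows that its QCCR bound is the minimum of \(A^TA\bullet X\) over

\[
\mathcal R=\{(x,X)\mid X\succeq xx^T,\ x_i\le X_{ii}\le rx_i\},
\]

subject to \(e^Tx=tn\).

Write \(\Pi\) for the orthogonal projection onto a Gaussian space. Define \(\delta^*(r)\) as the supremum of those \(\delta\) for which there are a Gaussian space and a nonzero random vector \(U\in\mathbb R^k\) such that

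\[
U_1\le|U|^2\le rU_1\ \text{ a.s.},\qquad \|\Pi v\|^2\ge\delta\|v\|^2\ \text{ for all }v\in\operatorname{span}(U_1,\dots,U_k).\tag{8}
\]

**5.1. The threshold.**

**Theorem 3.**

1. *If \(\delta>\delta^*(r)\), there is \(c>0\) such that w.h.p. \(A^TA\bullet X\ge c|x|^2\) on \(\mathcal R\). In particular, \(v_{\rm QC}\ge ct^2n\).*
2. *If \(\delta<\delta^*(r)\), then \(v_{\rm QC}/n\to0\) in probability for all sufficiently small \(t\).*
3. *For every \(r\ge1\), we have \(0.46<\delta^*(r)<1/2\).*

We first show that (8) tolerates a certain approximation.

**Lemma 4.** *Let \(\mathcal S\subset L^2\) be a linear space on which \(\|\Pi v\|^2\ge\delta\|v\|^2\). Let \(u\in\mathcal S\) be nonnegative and nonzero, and suppose that all members of \(\mathcal S\) vanish on \(\{u=0\}\). Suppose that some \(s\) with \(u\le s\le ru\) is an \(L^1\) limit of finite sums of squares of members of \(\mathcal S\). Then \(\delta\le\delta^*(r)\).*

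**Proof.** Take \(\sigma\) with components in \(\mathcal S\), and put \(Y=(\tau u,\sqrt\tau\sigma)\). On \(\{u>0\}\), let \(\lambda=sY_1/(u|Y|^2)\). As \(|\sigma|^2\to s\) and \(\tau\to0\), we have \(\lambda\to1\) in probability on that set.

Fix a small \(\eta>0\). We can arrange that \(E=\{u>0,\ |\lambda-1|>\eta\}\) satisfies \(3\mathbb P(E)\le\eta^4\). Set \(U=\lambda Y\) on \(\{u>0\}\setminus E\), and \(U=0\) elsewhere. Wherever \(U\ne0\), we have \(|U|^2/U_1=s/u\in[1,r]\).

Each member of the span of \(U\) has the form \(v'=\lambda1_{E^c}v\) with \(v\in\mathcal S\). A standard Gaussian has fourth moment \(3\), so \(\|\Pi(1_Ev)\|\le\eta\|v\|\). Therefore

\[
\|\Pi v'\|\ge(\sqrt\delta-2\eta)\|v\|,\qquad\|v'\|\le(1+\eta)\|v\|.
\]

Let \(\eta\to0\). □

**Example 1.** Let \(g\in\mathbb R\) and \(\xi\in\mathbb R^k\) be independent standard Gaussians, spanning the Gaussian space. Put \(w=(g+\tfrac12)_+\) and \(u=s=w^2\). Let \(\mathcal S\) be spanned by \(u\) and the variables \(w\xi_j/|\xi|\), whose squares sum to \(s\). These generators are orthogonal, and so are their projections. The ratios \(\|\Pi v\|^2/\|v\|^2\) are

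\[
\frac{4(\mathbb Ew)^2}{\mathbb Ew^4}\qquad\text{and}\qquad\frac{(\mathbb Ew)^2}{\mathbb Ew^2}\cdot\frac{(\mathbb E|\xi|)^2}k .
\]

The moments are \(\mathbb Ew=0.6977\ldots\), \(\mathbb Ew^2=1.0403\ldots\) and \(\mathbb Ew^4=4.0789\ldots\). Both ratios exceed \(0.467\) for large \(k\). By Lemma 4, \(\delta^*(r)>0.46\).

**Proof of Theorem 3.** *Part 1.* We use a consequence of Gordon's inequality [13]. There is \(\eta>0\) such that w.h.p. \(|Au|^2\ge\delta n/4\) whenever \(\|u\|=1\) and \(\|u\|_1\le\eta\). Indeed, the normalized Gaussian width of this set is at most \(b\eta+\|g1_{|g|>b}\|\) for every \(b>0\), where \(g\) is standard Gaussian. Include this event in \(\mathcal E_N\).

Suppose that no \(c\) works on \(\mathcal E_N\) for all large \(N\). Along a subsequence there are then outcomes and points of \(\mathcal R\) with \(x\ne0\) and \(A^TA\bullet X=o(|x|^2)\). Put \(u_n=x/\|x\|\) and \(\Sigma_n=X/\|x\|\). Since \(\|x\|\le r\),

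\[
|Au_n|^2=o(n),\qquad A^TA\bullet\Sigma_n=o(n),\qquad u_n\le\operatorname{diag}\Sigma_n\le ru_n,\qquad\|u_n\|_1>\eta .
\]

Choose an ultrafilter containing this subsequence. Let \(u\) and \(s\) be the projections of \(u_n\) and \(\operatorname{diag}\Sigma_n\) onto \(H_0\). Then \(0\le u\le s\le ru\), \(u\ne0\) and \(\mathbf Au=0\). Proposition 1 with \(x_N=0\) gives \(F(s)=0\) for \(\mathbf Q=\mathbf A^*\mathbf A\).

Compress \(\mathbf Q\) to \(L^2(\{u>0\})\). For small \(\gamma>0\), let \(\mathcal S\) be its spectral subspace for \([0,\gamma^2]\). It contains \(u\). Since \(F(s)=0\), projecting a minimizing sequence onto \(\mathcal S\) shows that \(s\) is an \(L^1\) limit of sums of squares from \(\mathcal S\).

Condition on \(\{\theta\ne0\}\), and take the range of \(T\) as the Gaussian space. Inequality (7) with \(k=1\) and \(\nu=0\) gives \(\|\Pi v\|\ge(\sqrt\delta-\gamma)\|v\|\) on \(\mathcal S\). Lemma 4 and \(\gamma\to0\) yield \(\delta\le\delta^*(r)\), a contradiction.

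*Part 2.* Take \(U\) satisfying (8). Enlarging the Gaussian space if necessary, choose a standard Gaussian vector \(G\in\mathbb R^k\) in it whose span contains the \(\Pi U_j\). With \(B=\mathbb E[UG^T]\) and \(C=\mathbb E[UU^T]\), condition (8) says \(\delta C\preceq BB^T\). Hence \((\delta C)^{1/2}=BR\) for a contraction \(R\).

Replace \(G\) by \(R^TG+(I-R^TR)^{1/2}G'\), where \(G'\) is an independent standard Gaussian vector. Then the expression in (6) vanishes, with budget \(t_0=\mathbb EU_1\). We have \(0<t_0<r\), because (8) prevents \(U_1\) from being constant. Scaling \((x,X)\) gives the claim for every \(t\le t_0\).

*Part 3.* The lower bound is Example 1. Suppose that there is a sequence of vectors \(U\) satisfying (8) with \(\delta\to1/2\). Put \(u=U_1/\|U_1\|\) and \(\sigma=U/\|U_1\|^{1/2}\). Then

\[
\|u\|=1,\qquad0\le u\le|\sigma|^2\le ru .
\]

Let \(g=\Pi u/\|\Pi u\|\). Since \(u\ge0\),

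\[
\|u-\sqrt2g_+\|^2\le2-2\sqrt2\,\|\Pi u\|\to0 .
\]

Write \(\sigma=au+\sigma'\) with \(a=\mathbb E[u\sigma]\). Both \(|a|^2\) and \(\|\sigma'\|^2\) are at most \(r\). The last two displays give \(\|1_{g\le0}\sigma'\|\to0\). Together with \(\mathbb E[u\sigma']=0\), they give \(|\mathbb E[g\sigma']|\to0\).

Let \(Z=2(\Pi\sigma'-\mathbb E[g\sigma']g)\). This is a centered Gaussian vector independent of \(g\). Expanding the square and applying (8) to the components of \(\sigma'\), we obtain

\[
\|\sigma'-1_{g>0}Z\|^2=\|\sigma'\|^2-2\|\Pi\sigma'\|^2+o(1)\le o(1).
\]

Therefore, in \(L^1\),

\[
\mathbb E\big[|\sigma|^2\,\big|\,g\big]=2|a|^2g_+^2+\|Z\|^21_{g>0}+o(1).
\]

Passing to a subsequence, we find constants \(b_0,b_2\ge0\) such that

\[
\sqrt2\,x\le b_2x^2+b_0\le\sqrt2\,rx\qquad\text{for all }x>0 .
\]

The right inequality forces \(b_0=0\), and then the left one fails for small \(x\). □

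**5.2. Comparison with the perspective reformulation.** Let \(v_{\rm PR}\) be the best perspective bound for (MV).

**Theorem 4.** *Let \(\delta^*(r)<\delta<1\). If \(\delta<1/2\), assume also that \(t\) is sufficiently small. Then there is \(c>0\) such that w.h.p. \(v_{\rm QC}\ge v_{\rm PR}+cn\).*

**Proof.** When \(m<n\), the kernel of \(A\) almost surely contains a vector with no zero entry. So the only \(\rho\ge0\) with \(A^TA\succeq\operatorname{diag}(\rho)\) is zero, and \(v_{\rm PR}\) is the continuous relaxation bound. It is at most the QCCR bound of the problem with \(\alpha=0\). Applying Theorem 2 to that problem with \(k=1\) gives

\[
v_{\rm PR}/n\le(\Gamma_+)^2+o(1),\qquad\Gamma=\min\{\sqrt\delta\|u\|-\mathbb E[ug]\mid0\le u\le r,\ \mathbb Eu=t\},
\]

where \(g\) is standard Gaussian. If \(\delta<1/2\), the choice \(u=\min(\epsilon g_+,r)\) shows that \(\Gamma<0\) for small \(t\). The claim then follows from Theorem 3.

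Now let \(\delta\ge1/2\), and let \(u^*\) be a minimizer. We have \(\Gamma>0\), because \(u^*\) is nonnegative and is not a multiple of \(g_+\). The optimality conditions show that \(u^*\) is \(ag+b\) clipped to \([0,r]\), where \(a=\|u^*\|/\sqrt\delta\).

Let \(E=\{0<u^*<r\}\), which corresponds to a bounded interval of values of \(g\). Integration by parts gives \(\Gamma=a(\delta-\mathbb P(E))\), so \(\mathbb P(E)<\delta\). If the interval contains \(0\), then \(\mathbb E[g^21_E]\le\mathbb P(E)\). Otherwise \(\mathbb E[g^21_E]<1/2\). Thus

\[
\delta_0=\max\{\mathbb P(E),\mathbb E[g^21_E]\}<\delta .
\]

For any Gaussian space containing \(g\), it follows that \(\|\Pi(1_Ev)\|\le\sqrt{\delta_0}\|v\|\).

Suppose that the limit (6) is at most \(\Gamma^2\), and take a minimizing sequence \((U,G)\). Write \(U=(u,U')\), let \(\Pi\) project onto the span of \(G\), and choose \(g\) in this span with \(\Pi u=\|\Pi u\|g\). The first row of \((\delta C)^{1/2}-\mathbb E[UG^T]\) has norm at least

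\[
\sqrt\delta\|u\|-\mathbb E[ug]\ \ge\ \Gamma+\sqrt\delta\Big(\|u\|-\frac{\langle u,u^*\rangle}{\|u^*\|}\Big),
\]

by the optimality conditions. Since \(\mathbb Eu=\mathbb Eu^*>0\), this forces \(\|u-u^*\|\to0\). The remaining rows must tend to zero.

We have \(u-u^2\le|U'|^2\le ru-u^2\). Hence \(\|1_{E^c}U'\|\to0\) and \(\liminf\|U'\|^2\ge\mathbb E(u^*-(u^*)^2)_+>0\). The remaining rows therefore have norm at least

\[
\sqrt\delta\|U'\|-\|\Pi U'\|\ge(\sqrt\delta-\sqrt{\delta_0})\|U'\|-o(1),
\]

which stays away from zero. This is a contradiction. □

**5.3. Exact recovery of binary vectors.** Let \(x^0\in\{0,1\}^n\) be deterministic, and consider \(\min\{|A(x-x^0)|^2\mid x\in\{0,1\}^n\}\). Here (1) is the usual SDP relaxation, with \(X\succeq xx^T\) and \(\operatorname{diag}X=x\).

**Theorem 5.** *The probability that \((x^0,x^0(x^0)^T)\) is the unique optimal solution of this SDP tends to \(1\) if \(\delta>\delta^*(1)\), and to \(0\) if \(\delta<\delta^*(1)\).*

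**Proof.** Replacing \(x_i\) by \(1-x_i\) on the support of \(x^0\) only changes the signs of columns of \(A\). So we may assume \(x^0=0\). The first claim is then Theorem 3(1).

Let \(\delta<\delta^*(1)\). Call \(\ell\perp\ker A\) a *certificate* if \(\|\ell\|=1\) and \(\operatorname{diag}(\ell)\) is positive semidefinite on \(\ker A\). If there is no certificate, the theorem of the alternative gives \(X\succeq0\) with range \(\ker A\) and with \(u=\operatorname{diag}X\in\ker A\). Then \((\tau u,\tau X)\) is a second optimal solution for small \(\tau>0\). It therefore suffices to exclude certificates w.h.p.

Choose \(\epsilon>0\) with \(\delta+3\epsilon<\delta^*(1)\). We show that a certificate becomes robust when \(\lfloor3\epsilon n\rfloor\) independent rows are appended to \(A\), giving a matrix \(A_1\). The following statements hold w.h.p., with positive constants \(c_j\).

*Step 1. Every unit vector in the row space of \(A\) has at most \((\delta+\epsilon)n\) entries of modulus below \(c_1\).* For a fixed set of \(\lceil(\delta+\epsilon)n\rceil\) columns, the smallest singular value is below a small \(\tau\) with probability at most \((C\tau)^{\epsilon n/2}\) [6]. A union bound over the sets proves the claim.

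*Step 2. For every such \(\ell\), the compression of \(\operatorname{diag}(\ell)\) to \(\ker A\) has at most \(2\epsilon n\) eigenvalues in \([-c_2,c_2]\).* Truncate \(\ell\) at \(\pm\sqrt{2/\epsilon}\). This is a perturbation of rank at most \(\epsilon n/2\).

For a fixed bounded diagonal matrix, Lipschitz statistics of the spectral distribution of its compression have deviation probabilities \(e^{-\Omega(n^2)}\), by concentration on the orthogonal group. A sup-norm net of these matrices has size \(e^{O(n)}\). So asymptotic freeness holds uniformly over them: if the entry distribution tends to \(\mu\), the spectral distribution tends to the free compression of \(\mu\).

This compression is a dilation of \(\mu^{\boxplus1/(1-\delta)}\) [20]. Its atom at zero has mass \((\mu\{0\}-\delta)_+/(1-\delta)\) [2], which is at most \(\epsilon/(1-\delta)\) by Step 1. If no \(c_2\) existed, a subsequence would give an atom of mass at least \(3\epsilon/(2(1-\delta))\).

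*Step 3. A certificate \(\ell\), chosen as a function of \(A\), satisfies \(\langle\ell,v^2\rangle\ge c_3\|v\|^2\) on \(\ker A_1\).* Let \(\mathcal N\) be spanned by the at most \(2\epsilon n\) eigenvectors from Step 2. The matrix of new rows has bounded norm, and its smallest singular value on \(\mathcal N\) is bounded below. So each \(v\in\ker A_1\) has a fixed fraction of its norm in \(\mathcal N^\perp\). The claim follows because the form is positive semidefinite on \(\ker A\).

*Step 4.* Apply Theorem 3(2) to \(A_1\) and factor the solution. This gives a matrix \(U\) whose rows satisfy \(|U_i|^2=U_{i1}\le1\), with \(|U|^2=tn\) and \(|A_1U|^2=o(n)\).

For a large constant \(b\), let \(I=\{i\mid|\ell_i|>b\}\), so that \(|I|\le n/b^2\). Let \(U'\) be \(U\) with the rows in \(I\) set to zero. The matrix \(A_1\) has fewer than \(n/2\) rows. By Gaussian concentration and a union bound, its smallest singular value stays above an absolute constant after any \(n/b^2\) columns are deleted. Hence there is a matrix \(D\), with zero rows on \(I\), such that

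\[
A_1(U'+D)=0,\qquad|D|/\sqrt n=O(1/b).
\]

Put \(Y=U'+D\). Step 3 and \(\ell\perp\ker A_1\) give

\[
c_3\frac{|Y|^2}n\le\frac1n\sum_i\ell_i\big(|Y_i|^2-Y_{i1}\big)\le3\frac{|D|}{\sqrt n}+b\frac{|D|^2}n=O(1/b).
\]

The left side is at least \(c_3(t-O(1/b))\). This is a contradiction for large \(b\). □

## 6. Concluding remarks

We have determined the best QCCR bound to leading order on polynomial Gaussian models. For Gaussian least squares, Gordon's formula remains exact for the SDP once scalars are replaced by matrices. For problem (MV) in the range of Theorem 4, the secant inequalities of [28] give a gain of order \(n\) where the perspective reformulation gives none.

The results concern root bounds, Gaussian data, and side constraints that scale with the dimension. They do not cover the fixed cardinalities used in the experiments of [28], and they give no rate of convergence. We have not determined whether the infimum in (6) reduces to finitely many parameters, or where \(\delta^*(1)\) lies in \((0.46,1/2)\).
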